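\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}
\title{A Martingale Formula for the Gap of Quasi-variational Inequalities over Law-invariant Sets and its Application to Time-dependent Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sultana and Valecha solved a class of quasi-variational inequalities, which couple a price inequality with a consumer's inequality, under norm compactness. We determine exactly what remains of their result in $L^2([0,1],\mathbb R^m)$ when prices and excess demands range over convex, weakly compact, law-invariant sets. The constraint map is weakly Mosco-continuous. The consumer's operator is pseudomonotone and upper semi-continuous with convex compact values, and the consumer's inequality is solved exactly. For every such pair of sets, the worst-case gap in the price inequality equals the largest Jensen defect of the support function of the price set along a martingale. It follows that all these problems are solvable if and only if a constant price path is always optimal. For simplex-valued prices of $m$ goods and consumption in $[0,1]^m$, the worst-case gap is exactly $1/(4\ee)$ when $m=2$, and it is $1/\ee-\Theta(m^{-1/2})$ as $m$ grows. For the unit ball it is $\frac12\ee^{-3/2}$.
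\end{abstract}

\section{Introduction}

By the theorem of Hartman and Stampacchia \cite{HS}, a variational inequality (VI) with a continuous operator is solvable on every non-empty convex compact subset of a Euclidean space. In a quasi-variational inequality (QVI), the constraint set moves with the unknown. Models of exchange lead to QVIs in which the unknown consists of a price $d$ and a consumption plan $x$, and only the price moves the constraint. Let $X$ be a Banach space and $D\subseteq X$. Given $F:X\to2^{X^*}$, $f:X\to X^*$ and $K:D\to2^X$, the problem QVI$(F,f,K)$ asks for $\tilde d\in D$, $\tilde x\in K(\tilde d)$ and $\tilde x^*\in F(\tilde x)$ such that
\begin{equation}\label{qvi}
\langle f(\tilde x),d-\tilde d\rangle+\langle\tilde x^*,z-\tilde x\rangle\ge0\quad\text{for all }(d,z)\in D\times K(\tilde d).
\end{equation}
Such problems describe Radner equilibria \cite{ADMS} and dynamic competitive equilibria \cite{DMV}.

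Sultana and Valecha \cite[Theorem 3.1]{SV} treat (\ref{qvi}) for affine $f$ and pseudomonotone $F$ in two steps. They solve the inequality in $x$ at each price $d$, which gives a set $\Gamma(d)$. They then solve the VI of $f\circ\Gamma$ on $D$. The argument needs $D$ and $K(D)$ to be compact in norm. In their application, however, prices and consumption plans are functions of time. Conditions such as ``the prices lie in the simplex at every date'' define sets which are only weakly compact.

Weak compactness is known to be insufficient in general. Frasca and Villani \cite{FV} found an unsolvable affine VI on the unit ball of every infinite-dimensional Hilbert space. Ernst and Th\'era \cite{ET} showed that the VIs of a linear operator on a Hilbert space are solvable on all bounded closed convex sets exactly when the operator is pseudomonotone in the sense of Brezis. For bounded operators with that property, Kanzow and Steck \cite[Theorem 4.4]{KS} solve QVIs with weakly Mosco-continuous constraints on weakly compact sets. The joint operator $(d,x)\mapsto(f(x),F(x))$ of (\ref{qvi}) need not have the property, even for constant $F$. These works decide solvability, but they do not measure how badly it can fail on given sets.

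In this article we compute the size of the failure. We take $X=L^2([0,1],\mathbb R^m)$ and $f(x)=-x$, so that $x$ stands for an excess demand. The price set $D$ and a set $C\supseteq K(D)$ are bounded, closed, convex and law-invariant. The last condition means that membership depends only on the distribution of values over the dates. Let $R(C,D)$ be the worst case, over the admissible data of Definition \ref{adm}, of the infimum of the gap function of the VI of $f\circ\Gamma$. Let $\sigma$ be the support function of $D$. Theorem \ref{main} states that
\[
R(C,D)=\sup\Big\{\sum_i\theta_i\,\sigma(M_i)-\sigma\Big(\sum_i\theta_iM_i\Big)\Big\},
\]
where $(M_i)$ runs over the finite martingales in $C$ and $(\theta_i)$ over probability vectors. The examples which prove the lower bound have a constant operator $F$.

From the formula we obtain all law-invariant pairs to which the existence theorem extends (Theorem \ref{static}) and the exact constant for the unit ball (Theorem \ref{ball}). Finally, we apply it to the simplex-valued prices of \cite{SV}, with consumption bounded by a unit endowment. The constant is $1/(4\ee)$ for two goods, and it tends to $1/\ee$ at the exact rate $m^{-1/2}$ (Theorem \ref{economy}).

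Several ingredients have precedents. The covering argument of Lemma \ref{chain} is in the spirit of the approximate fixed point theorems of Klee \cite{Klee} and of Adams and Frick \cite{AF}. Theorem \ref{static} resembles the ``collapse to the mean'' of law-invariant functionals \cite{BKMS}. Integration of a function of the running maximum, as in Lemma \ref{two}, goes back to Az\'ema and Yor \cite{AY}; see also \cite{OST}. The logarithmic weight behind the number $1/\ee$ in Lemma \ref{many} is familiar from minimax regret pricing \cite{BS}.

\section{Preliminaries and notations}

From now on $X=L^2([0,1],\mathbb R^m)$ is identified with its dual, and $f(x)=-x$. We regard $[0,1]$ as a probability space and write $\E$ for the integral. The sets $C,D\subset X$ are non-empty, bounded, closed and convex. For an orthonormal basis $(b_n)_{n\ge1}$, the norm $N(x)=\sum_n2^{-n}|\langle x,b_n\rangle|$ induces the weak topology on bounded sets. Put
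\[
\sigma(x)=\max_{d\in D}\langle x,d\rangle,\qquad
g(d,x)=\sigma(x)-\langle x,d\rangle=\max_{d'\in D}\langle f(x),d-d'\rangle\ge0 .
\]
With $\Lambda=\sup_{d\in D}\|d\|$, each function $g(d,\cdot)$ is $2\Lambda$-Lipschitz.

We use two classical results. The minimax theorem allows us to exchange $\min$ and $\max$ for a separately continuous bi-affine function on a product of convex compact sets. The Fan--Glicksberg theorem gives a fixed point for every set-valued self-map of a non-empty convex compact set in a Hausdorff locally convex space, provided that the map has closed graph and non-empty convex values.

\begin{definition}\label{adm}
A pair $(F,K)$ is admissible for $(C,D)$ if:
\begin{enumerate}
\item[(i)] $K:D\to2^C$ has non-empty convex values and is weakly Mosco-continuous. That is, its graph is weakly closed, and whenever $d_n\rightharpoonup d$ and $y\in K(d)$, there are $y_n\in K(d_n)$ with $\|y_n-y\|\to0$.
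\item[(ii)] On $\operatorname{conv}K(D)$, the map $F$ is upper semi-continuous with non-empty convex compact values (in norm). It is also pseudomonotone there: if $\langle x^*,y-x\rangle\ge0$ for some $x^*\in F(x)$, then $\langle y^*,y-x\rangle\ge0$ for all $y^*\in F(y)$.
\end{enumerate}
\end{definition}

When $D$ and $K(D)$ are norm compact, these are the hypotheses of \cite[Theorem 3.1]{SV} together with convexity of the values of $F$. Convexity is not stated there, but it is needed. On $[-1,1]$, the monotone map with $F(x)=\{\operatorname{sign}x\}$ for $x\ne0$ and $F(0)=\{-1,1\}$ has an unsolvable VI.

For an admissible pair, let
\[
\Gamma(d)=\{x\in K(d):\ \exists\,x^*\in F(x)\ \ \forall\,y\in K(d),\ \langle x^*,y-x\rangle\ge0\}.
\]
Then $(d,x)$ solves (\ref{qvi}) if and only if $x\in\Gamma(d)$ and $g(d,x)=0$. We define
\[
\operatorname{gap}(F,K)=\inf_{d\in D,\ x\in\Gamma(d)}g(d,x),\qquad
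R(C,D)=\sup_{(F,K)\text{ admissible}}\operatorname{gap}(F,K).
\]
The first lemma is the usual argument of Minty.

\begin{lemma}\label{minty}
For an admissible pair, $\Gamma$ has non-empty convex values and a weakly closed graph.
\end{lemma}

\begin{proof}
Let $\Gamma_\forall(d)$ consist of the points $x\in K(d)$ such that, for every $y\in K(d)$, we have $\langle y^*,y-x\rangle\ge0$ for all $y^*\in F(y)$. Define $\Gamma_\exists(d)$ in the same way with ``for some $y^*\in F(y)$''. Pseudomonotonicity gives $\Gamma(d)\subseteq\Gamma_\forall(d)\subseteq\Gamma_\exists(d)$.

Let $x\in\Gamma_\exists(d)$ and $y\in K(d)$. Test at $x+s(y-x)$ and let $s\downarrow0$. Upper semi-continuity yields $x^*\in F(x)$ with $\langle x^*,y-x\rangle\ge0$. By the minimax theorem on $F(x)\times K(d)$, one $x^*$ serves for all $y$. Hence the three sets coincide, and they are convex because $\Gamma_\forall(d)$ is.

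For a non-empty finite set $Y\subseteq K(d)$, the VI of $F$ on $\operatorname{conv}Y$ is solvable by the Fan--Glicksberg theorem. Its solutions lie in the weakly closed set
\[
\{x\in K(d):\langle y^*,y-x\rangle\ge0\text{ for all }y\in Y,\ y^*\in F(y)\}.
\]
Weak compactness now gives $\Gamma_\forall(d)\neq\emptyset$.

Finally, let $x_n\in\Gamma(d_n)$ and $(d_n,x_n)\rightharpoonup(d,x)$. Then $x\in K(d)$. Given $y\in K(d)$, choose $y_n\in K(d_n)$ with $y_n\to y$, and choose $y_n^*\in F(y_n)$. A subsequence of $(y_n^*)$ converges in norm to some $y^*\in F(y)$. From $\langle y_n^*,y_n-x_n\rangle\ge0$ we get $\langle y^*,y-x\rangle\ge0$. Thus $x\in\Gamma_\exists(d)$.
\end{proof}

Conversely, every weakly continuous map is close to a solution map.

\begin{lemma}\label{realize}
Let $\gamma:D\to C$ be continuous for the weak topologies, let $\ell\in X$ be such that $\langle\ell,\cdot\rangle$ is not constant on $C$, and let $\varepsilon>0$. There is an admissible pair with $F\equiv\{\ell\}$ and $\Gamma(d)=\{\gamma'(d)\}$, where $\|\gamma'(d)-\gamma(d)\|\le\varepsilon$ for all $d\in D$.
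\end{lemma}

\begin{proof}
Choose $c_0,c_1\in C$ and $\kappa>0$ with $\beta:=\langle\ell,c_1-c_0\rangle-\kappa N(c_1-c_0)>0$. Take $\eta\in(0,1)$ with $\eta\operatorname{diam}C\le\varepsilon$, and put $\gamma'=(1-\eta)\gamma+\eta c_0$. Define
\[
h(d,x)=\kappa N(x-\gamma'(d))-\langle\ell,x-\gamma'(d)\rangle,\qquad K(d)=\{x\in C:h(d,x)\le0\}.
\]
The function $h$ is weakly continuous on $D\times C$ and convex in $x$. So $K$ has convex values and a weakly closed graph. The point $\gamma'(d)$ is the only minimizer of $\langle\ell,\cdot\rangle$ on $K(d)$.

The point $c(d)=(1-\eta)\gamma(d)+\eta c_1\in C$ satisfies $h(d,c(d))=-\eta\beta$. If $d_n\rightharpoonup d$ and $y\in K(d)$, then $\delta_n:=h(d_n,y)^+\to0$. By convexity, the points $y+\frac{\delta_n}{\delta_n+\eta\beta}(c(d_n)-y)$ lie in $K(d_n)$, and they tend to $y$ in norm.
\end{proof}

A subset of $X$ is \emph{law-invariant} if, together with any function, it contains all functions with the same distribution. Balls centred at $0$ are examples. So are sets defined by $x(t)\in S$ almost everywhere, or by inequalities $\int_0^1\varphi(x(t))\,dt\le c$. The following facts are standard in the theory of risk measures \cite{FS}. We include the proof for vector-valued functions.

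\begin{lemma}\label{law}
Let $C$ and $D$ be law-invariant.
\begin{enumerate}
\item[(a)] Simple functions $x,y$ with the same law satisfy $\sigma(x)=\sigma(y)$.
\item[(b)] For every finite algebra $\mathcal A$ of measurable sets, $\E[\,\cdot\mid\mathcal A]$ maps $C$ into $C$ and $D$ into $D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every set of positive measure, with its normalized measure, carries a function with any prescribed law on $\mathbb R^m$.

(a) Given $d\in D$, work on each level set of $y$ to construct $d'$ such that $(y,d')$ has the law of $(x,d)$. Then $d'\in D$ and $\langle y,d'\rangle=\langle x,d\rangle$. The claim follows by symmetry.

(b) Suppose that $x\in C$ and $M=\E[x\mid\mathcal A]\notin C$. Some $y$ satisfies $\langle M,y\rangle>\sup_{c\in C}\langle c,y\rangle$. As $C$ is bounded, we may take $y$ simple. For each atom $A$ of $\mathcal A$ and each level set $B$ of $y$, give $x'$ on $A\cap B$ the law which $x$ has on $A$. Then $x'\in C$ and $\langle x',y\rangle=\langle M,y\rangle$, a contradiction. The same proof applies to $D$.
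\end{proof}

A \emph{finite martingale} is a sequence $M=(M_0,\dots,M_k)$ of simple functions with $\E[M_{i+1}\mid M_0,\dots,M_i]=M_i$. Every finitely valued martingale on another probability space has a copy on $[0,1]$.

We shall represent $M$ by independent standard normal variables $G_0,\dots,G_k$. Use $G_i$ to sample $M_i$ from its conditional law given the past. This gives bounded Borel functions $\phi_i$ such that $(\phi_i(G_0,\dots,G_i))_{i\le k}$ has the law of $M$, and
\begin{equation}\label{gauss}
\E\,\phi_{i+1}(y,G_{i+1})=\phi_i(y)\qquad(y\in\mathbb R^{i+1}).
\end{equation}

For $M_0,\dots,M_k\in X$ and a probability vector $\theta=(\theta_0,\dots,\theta_k)$, write
\[
\Delta(M,\theta)=\sum_i\theta_i\sigma(M_i)-\sigma\Big(\sum_i\theta_iM_i\Big),\qquad \tau_i=\sum_{j\ge i}\theta_j .
\]
Since $\Delta(M,\theta)=\min_{d\in D}\sum_i\theta_ig(d,M_i)$, the minimax theorem gives
\begin{equation}\label{minimax}
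\min_{d\in D}\max_{i}g(d,M_i)=\max_\theta\Delta(M,\theta).
\end{equation}
We denote by $J(C,D)$ the supremum of $\Delta(M,\theta)$ over all finite martingales with terms in $C$, of any length, and all $\theta$.

\section{Gap Theorems on Quasi-variational Inequality Problems}

\subsection{Case of Law-invariant Sets}

Suppose that each $x\in C$ is given a weak neighbourhood $W(x)$ in $C$. We call $(x_0,\dots,x_k)$ a \emph{$W$-chain} if $x_j\in W(x_i)$ whenever $i<j$. The next lemma reduces upper bounds to finding one price for each chain. Afterwards we choose $W$ so that every chain is close to a martingale.

\begin{lemma}\label{chain}
Assume that $\min_{d\in D}\max_ig(d,x_i)\le\alpha$ for every $W$-chain. Let $\Gamma:D\to2^C$ have non-empty convex values and a weakly closed graph. Then $g(d,x)\le\alpha$ for some $d\in D$ and $x\in\Gamma(d)$.
\end{lemma}

\begin{proof}
Give $D\times C$ the metric $N(d-d')+N(x-x')$, in which it is compact. Suppose that $g>\alpha$ on the graph $Z$ of $\Gamma$. For $z=(d,x)\in Z$, the function $g(\cdot,x)$ is weakly continuous. So there is $r(z)>0$ such that every $(d',x')$ at distance at most $2r(z)$ from $z$ satisfies
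\begin{equation}\label{radius}
x'\in W(x)\quad\text{and}\quad g(d',x)>\alpha .
\end{equation}
Cover $Z$ by finitely many closed balls $B_i$ with centres $z_i=(d_i,x_i)\in Z$ and radii $r(z_i)$. Number them so that the radii do not increase. For $w\in D\times C$, put
\[
\Psi(w)=\{d\in D:\ g(d,x_i)\le\alpha\text{ for all $i$ with }w\in B_i\}.
\]
If $w\in B_i\cap B_j$ and $i<j$, then $z_j$ is within $2r(z_i)$ of $z_i$, so $x_j\in W(x_i)$. The points $x_i$ with $w\in B_i$ therefore form a chain. Hence the convex set $\Psi(w)$ is non-empty.

Since the balls are closed, $\Psi(w)\subseteq\Psi(w')$ for all $w'$ near $w$. A finite partition of unity thus gives a continuous selection $\psi$ of $\Psi$. By the Fan--Glicksberg theorem, there is $w=(d,x)$ with $d=\psi(w)$ and $x\in\Gamma(d)$. This point belongs to some $B_i$. Then $g(d,x_i)\le\alpha$ because $d\in\Psi(w)$, which contradicts (\ref{radius}).
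\end{proof}

\begin{theorem}\label{main}
Let $C,D\subset L^2([0,1],\mathbb R^m)$ be non-empty, bounded, closed, convex and law-invariant. Then
\[
R(C,D)=J(C,D).
\]
If $\langle\ell,\cdot\rangle$ is not constant on $C$, the same supremum is obtained from admissible pairs with $F\equiv\{\ell\}$ and single-valued $\Gamma$.
\end{theorem}

\begin{proof}
Both sides vanish if $C$ is a single point, so assume that it is not.

\emph{Step 1: the upper bound.} Let $\E_n$ be the conditional expectation with respect to the dyadic intervals of length $2^{-n}$. Fix $\varepsilon>0$, and let $n(x)$ be the least $n\ge0$ with $\|x-\E_nx\|\le\varepsilon$. Put
\[
W(x)=\{x'\in C:\ n(x')\ge n(x),\ \|\E_{n(x)}(x'-x)\|<\varepsilon\}.
\]
This is a weak neighbourhood of $x$ in $C$, because $\E_n$ has finite rank and the sets $\{x':\|x'-\E_nx'\|>\varepsilon\}$ are weakly open.

Along a $W$-chain $(x_0,\dots,x_k)$, the integers $n(x_i)$ do not decrease. Hence $M_i=\E_{n(x_i)}x_k$ is a finite martingale. It lies in $C$ by Lemma \ref{law}(b), and $\|M_i-x_i\|\le2\varepsilon$ for every $i$. By (\ref{minimax}),
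\[
\min_{d\in D}\max_ig(d,x_i)\le J(C,D)+4\Lambda\varepsilon .
\]
Lemmas \ref{minty} and \ref{chain}, with $\varepsilon\to0$, give $R(C,D)\le J(C,D)$.

\emph{Step 2: a continuous family of copies of a martingale.} Fix a finite martingale $(M_0,\dots,M_k)$ in $C$ and weights $\theta$. Deleting terms, we may assume that all weights are positive. Let $\phi_i$ be as in (\ref{gauss}). Take independent standard normal variables $G_0$ and $G_{i,n}$ ($1\le i\le k$, $n\ge1$) on $[0,1]$. For $s\in(0,1]$, write $1/s=n+u$ with $n$ an integer and $0\le u<1$, and set
\[
G_i(s)=\cos(\pi u/2)\,G_{i,n}+\sin(\pi u/2)\,G_{i,n+1}.
\]
This depends continuously on $s$. For all $s_1,\dots,s_j\in(0,1]$, the variables $G_0,G_1(s_1),\dots,G_j(s_j)$ are independent and standard normal. Define
\[
\xi_j(s_1,\dots,s_j)=\phi_j\big(G_0,G_1(s_1),\dots,G_j(s_j)\big).
\]
Then $(\xi_0,\xi_1(s_1),\dots,\xi_j(s_1,\dots,s_j))$ has the law of $(M_0,\dots,M_j)$. In particular, $\xi_j$ takes its values in $C$.

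The map $\xi_j$ is norm continuous on $(0,1]^j$. Indeed, this is clear for a bounded continuous function in place of $\phi_j$. Approximating $\phi_j$ by such functions in the Gaussian $L^2$ space approximates $\xi_j$ uniformly.

Let $S=\{s\in[0,1]^k:s_1\ge\dots\ge s_k\}$. For $s\in S$ with exactly $j$ positive coordinates, put $\xi(s)=\xi_j(s_1,\dots,s_j)$. We claim that $\xi:S\to C$ is continuous for the weak topology. Let $s^\nu\to s$, where $s$ has $j$ positive coordinates. It suffices to show that
\[
w_\nu:=\xi(s^\nu)-\xi_j(s_1^\nu,\dots,s_j^\nu)\rightharpoonup0 .
\]
Let $\mathcal G_n$ be generated by $G_0$ and by those $G_{i,l}$ for which $i\le j$ or $l\le n$. For $i>j$ we have $s_i^\nu\to0$. So, for large $\nu$, the variables $G_i(s_i^\nu)$ with $i>j$ and $s_i^\nu>0$ are jointly independent of $\mathcal G_n$. Then (\ref{gauss}) gives $\E[w_\nu\mid\mathcal G_n]=0$. The sequence $(w_\nu)$ is bounded and lies in the closure of $\bigcup_nL^2(\mathcal G_n)$. This proves the claim.

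\emph{Step 3: the example.} Let $\alpha=\Delta(M,\theta)$. Given a price $d$, we follow a copy of $M$ and stop when the gap of $d$ reaches $\alpha$. Put $s_0(d)=1$. For $0\le j<k$, define recursively
\[
s_{j+1}(d)=\begin{cases}\min\big\{s_j(d),\ [\alpha-g(d,x_j(d))]^+\big\}&\text{if }s_j(d)>0,\\ 0&\text{if }s_j(d)=0,\end{cases}
\]
where $x_j(d)=\xi_j(s_1(d),\dots,s_j(d))$ whenever $s_j(d)>0$.

Each $s_j$ is weakly continuous, by induction. On the weakly open set $\{s_j>0\}$, the map $x_j$ is continuous from the weak to the norm topology, so $g(d,x_j(d))$ is weakly continuous there. At the other points, use $0\le s_{j+1}\le s_j$. Consequently $\gamma(d)=\xi(s_1(d),\dots,s_k(d))$ is a weakly continuous map from $D$ to $C$.

We check that $g(d,\gamma(d))\ge\alpha$ for every $d$. If $s_j(d)>0=s_{j+1}(d)$ for some $j<k$, then $\gamma(d)=x_j(d)$, and the inequality follows from the definition of $s_{j+1}$. Otherwise $\gamma(d)=x_k(d)$, and $g(d,x_j(d))<\alpha$ for all $j<k$. In this case $(x_0(d),\dots,x_k(d))$ has the law of $M$. By Lemma \ref{law}(a),
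\[
\sum_j\theta_jg(d,x_j(d))\ge\sum_j\theta_j\sigma(x_j(d))-\sigma\Big(\sum_j\theta_jx_j(d)\Big)=\alpha .
\]
As $\theta_k>0$, we get $g(d,x_k(d))\ge\alpha$.

Lemma \ref{realize} now gives an admissible pair of the stated form with $\operatorname{gap}(F,K)\ge\alpha-2\Lambda\varepsilon$. Since $M$, $\theta$ and $\varepsilon$ were arbitrary, the proof is complete.
\end{proof}

\subsection{Case of Vanishing Gap}

We identify $\E x$ with a constant function. If $D$ is law-invariant, Lemma \ref{law}(b) shows that the set $D^c$ of its constant functions equals $\{\E d:d\in D\}$. Hence
\begin{equation}\label{const}
\sigma(\E x)=\max_{d\in D^c}\langle x,d\rangle\le\sigma(x).
\end{equation}
The next theorem says that existence survives only when nothing is gained by letting prices depend on time.

\begin{theorem}\label{static}
For $C$ and $D$ as in Theorem \ref{main}, the following are equivalent:
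\begin{enumerate}
\item[(a)] QVI$(F,f,K)$ has a solution for every admissible pair;
\item[(b)] $R(C,D)=0$;
\item[(c)] $\sigma(x)=\sigma(\E x)$ for every $x\in C$;
\item[(d)] for every admissible pair, there is a solution with a constant price path.
\end{enumerate}
\end{theorem}

\begin{proof}
The implications (d)$\Rightarrow$(a)$\Rightarrow$(b) are clear. Assume (c). Since $D^c$ is norm compact, the map
\[
(d,x)\mapsto\Big(\operatorname*{arg\,max}_{d'\in D^c}\langle x,d'\rangle\Big)\times\Gamma(d)
\]
on $D^c\times C$ has a weakly closed graph and non-empty convex values. Its fixed points solve (\ref{qvi}), by (c) and (\ref{const}). This gives (d).

Now assume (b). By Theorem \ref{main} and (\ref{minimax}), every finite martingale in $C$ has a common optimal price, that is, a point $d\in D$ with $g(d,M_i)=0$ for all $i$. Suppose that $\beta:=\sigma(x)-\sigma(\E x)>0$ for some $x\in C$. Replacing $x$ by $\E_nx$ with $n$ large, we may assume that $x$ is simple. Let it take the values $v_a$ with probabilities $\pi_a>0$. Put $\bar x=\E x$ and $y=x-\bar x$. A common optimal price for the martingale $(\bar x,x)$ shows that
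\begin{equation}\label{affine}
\sigma(\bar x+\varepsilon y)=\sigma(\bar x)+\varepsilon\beta\qquad(0\le\varepsilon\le1).
\end{equation}

Choose $\eta\in(0,1)$ with $\Lambda\|y\|\sqrt\eta<\beta$, and $0<\delta\le\min\{\eta,\min_a\pi_a\}$. Let $B$ be a set of measure $1-\eta$ which is independent of $x$. Define $x'=x$ outside $B$. On $B$, choose $x'$ so that
\[
\mathbb P(x=v_a,\ x'=v_b\mid B)=(1+\delta)\pi_a\pi_b-\delta\pi_a1_{\{a=b\}} .
\]
Then $x'$ has the law of $x$. By Lemma \ref{law}(b), the functions
\[
M_0=\E[x'\mid x]=\bar x+\varepsilon y,\qquad M_1=\E[x'\mid x,1_B]=\bar x-\delta y1_B+y1_{B^c}
\]
form a martingale in $C$. Here $\varepsilon=\eta-(1-\eta)\delta\in(0,1)$.

Let $d$ be a common optimal price for this martingale. Optimality for $M_0$ and (\ref{affine}) give $\langle y,d\rangle\ge\beta$. Therefore $\langle y1_B,d\rangle\ge\beta-\Lambda\|y\|\sqrt\eta>0$. Let $\mathcal A$ be the algebra with atoms $B$ and $\{x=v_a\}\setminus B$. Then $d'=\E[d\mid\mathcal A]$ belongs to $D$, and
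\[
\langle M_1,d'\rangle=\langle\E[M_1\mid\mathcal A],d\rangle=\langle M_1,d\rangle+\delta\langle y1_B,d\rangle>\langle M_1,d\rangle .
\]
This contradicts optimality for $M_1$. Hence (c) holds.
\end{proof}

\subsection{Case of the Unit Ball}

\begin{theorem}\label{ball}
The closed unit ball $\mathbb B$ of $X$ satisfies $R(\mathbb B,\mathbb B)=\frac12\ee^{-3/2}$.
\end{theorem}

\begin{proof}
Here $\sigma=\|\cdot\|$. For a finite martingale in $\mathbb B$, the numbers $r_i=\|M_i\|\le1$ do not decrease. Put $M_{-1}=0$, $r_{-1}=0$ and $T(r)=\sum_{i:\,r_i>r}\theta_i$, so that $T=\tau_i$ on $[r_{i-1},r_i)$. We have $\sum_i\theta_iM_i=\sum_i\tau_i(M_i-M_{i-1})$, and the increments are orthogonal. Thus
\[
\Delta(M,\theta)=\int_0^1T(r)\,dr-\Big(\int_0^12rT(r)^2\,dr\Big)^{1/2}.
\]
Let $a=\ee^{-3/2}$ and $T_*(r)=\min\{1,a/r\}$. Then $\int_0^1T_*=5a/2$ and $\int_0^12rT_*^2=4a^2$. By the Cauchy--Schwarz inequality,
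\[
\Big(\int_0^12rT^2\,dr\Big)^{1/2}\ge\frac1{2a}\int_0^12rTT_*\,dr=\int_0^1T(r)\min\{r/a,1\}\,dr .
\]
Since $T\le1$, this gives $\Delta(M,\theta)\le\int_0^a(1-r/a)\,dr=a/2$.

Every non-increasing step function $T$ with values in $[0,1]$ arises from a martingale which starts at $0$ and has independent symmetric increments. Letting $T\to T_*$ uniformly gives $J(\mathbb B,\mathbb B)=a/2$. Now apply Theorem \ref{main}.
\end{proof}

\section{Application to Time-dependent Pure Exchange Economy}

We use the economy of \cite[Section 4]{SV} over the period $[0,1]$, with $m\ge2$ goods and one agent whose endowment is $\omega\equiv(1,\dots,1)$. Consider the law-invariant sets
\[
D_m=\Big\{p\in X:p^j\ge0,\ \sum_jp^j=1\text{ a.e.}\Big\},\qquad C_m=\{x\in X:0\le x^j\le1\text{ a.e.}\}.
\]
The price set of \cite{SV} is obtained from $D_m$ by imposing a uniform modulus of continuity in $L^2$. The set $C_m$ consists of the plans that do not exceed the endowment. It lies in each of the truncated budget sets of \cite{SV}, and it is not norm compact.

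The price operator of the model is $x\mapsto\omega-x$. As $\langle\omega,\cdot\rangle$ is constant on $D_m$, it gives the same problem as $f(x)=-x$. The support function is $\sigma(x)=\E\max_jx^j$. We first prove the two martingale inequalities that we need.

\begin{lemma}\label{two}
Every finite martingale $(\zeta_i)$ with values in $[-1,1]$ and every probability vector $\theta$ satisfy
\begin{equation}\label{ineq}
\sum_i\theta_i\E|\zeta_i|-\E\Big|\sum_i\theta_i\zeta_i\Big|\le\frac1{2\ee}.
\end{equation}
The constant is optimal.
\end{lemma}

\begin{proof}
Multiplying the martingale by an independent random sign does not change the left side. So assume that $\E\zeta_0=0$. In (\ref{gauss}), take for $G_i$ the increment over $[i,i+1]$ of a Brownian motion with filtration $(\mathcal F_s)$. Then $Z_s=\E[\zeta_k\mid\mathcal F_s]$ is a continuous martingale with $Z_0=0$, $|Z_s|\le1$ and $Z_{i+1}=\zeta_i$. Put
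\[
A_s=\max\Big\{\frac1\ee,\ \sup_{u\le s}|Z_u|\Big\},\qquad V_s=\int_0^s\frac{dZ_u}{2A_u}.
\]
The measure $dA$ is carried by $\{|Z|=A\}$. Integration by parts gives
\[
|V_s|=\Big|\frac{Z_s}{2A_s}+\int_0^s\frac{Z_u}{2A_u^2}\,dA_u\Big|\le\frac12+\frac12\log(\ee A_s)\le1 .
\]
By It\^o's formula,
\[
\frac{Z_s^2}{2A_s}=\int_0^s\frac{Z_u}{A_u}\,dZ_u+\int_0^s\frac{d[Z]_u}{2A_u}-\frac12\Big(A_s-\frac1\ee\Big).
\]
All integrands are bounded, and therefore
\[
\E V_{k+1}Z_s=\E V_sZ_s=\E\int_0^s\frac{d[Z]_u}{2A_u}
=\E\Big[\frac{Z_s^2}{2A_s}+\frac{A_s}2\Big]-\frac1{2\ee}\ge\E|Z_s|-\frac1{2\ee}.
\]
Since $|V_{k+1}|\le1$, averaging over $s=i+1$ with the weights $\theta_i$ proves (\ref{ineq}).

For optimality, let $q=\ee^{1/k}$, $a_i=q^i/\ee$ and $P=(q+1)/(2q)$. Start at $\zeta_0=a_0$. From $a_{i-1}$, move to $a_i$ with probability $P$. Otherwise move to $-a_i$ and stay there. After $k$ steps this is a finite martingale in $[-1,1]$. Choose the weights so that $\tau_0=1$ and $\tau_i=\frac12\big(\frac2{q+1}\big)^i$ for $1\le i\le k$. By induction,
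\[
\sum_{j<i}\theta_ja_j=\tau_ia_i\qquad(1\le i\le k).
\]
Hence $\sum_j\theta_j\zeta_j\ge0$ on every path. Using $P^i\tau_ia_i=1/(2\ee)$, we find that the left side of (\ref{ineq}) equals
\[
2\sum_j\theta_j\E\zeta_j^-=2\sum_{i=1}^kP^{i-1}(1-P)\tau_ia_i=\frac k\ee\cdot\frac{q-1}{q+1}.
\]
This tends to $1/(2\ee)$ as $k\to\infty$.
\end{proof}

\begin{lemma}\label{many}
For every $m\ge2$,
\[
\frac1\ee-\frac3{\sqrt m}\le J(C_m,D_m)\le\frac1\ee-\frac1{4000\sqrt m}.
\]
\end{lemma}

\begin{proof}
\emph{Lower bound.} Let $k=\lfloor\sqrt m\rfloor$, $\lambda=k/(k+1)$ and $r_i=\lambda^{k-i}$. Form $k$ blocks of $k$ coordinates, and set the remaining coordinates equal to $0$. Before step $i$, all coordinates of block $i$ equal $r_i/k$. At step $i$, a uniformly chosen one becomes $r_i$ and the others become $0$. They do not change afterwards. With independent choices for $i=1,\dots,k$, this is a martingale in $C_m$.

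Take $\tau_i=\lambda^i$ for $0\le i\le k$. Every coordinate of $\sum_i\theta_iM_i$ is at most $\lambda^k+1/k$, whereas
\[
\sum_i\theta_i\sigma(M_i)\ge\sum_{i=1}^k\theta_ir_i=\lambda^k+\frac{k-1}{k+1}\lambda^k .
\]
Since $\lambda^k\ge1/\ee$, $k+1\ge\sqrt m$ and $k\ge\sqrt m/2$, we obtain
\[
\Delta(M,\theta)\ge\frac1\ee-\frac2{\ee(k+1)}-\frac1k\ge\frac1\ee-\frac3{\sqrt m}.
\]

\emph{Upper bound.} Fix a finite martingale $M$ in $C_m$ and weights $\theta$. Divide an auxiliary interval $[0,1)$ into consecutive intervals of lengths $\theta_i$. On the $i$th interval, put $M(s)=M_i$, and let $\mathcal A(s)$ be generated by $M_0,\dots,M_i$. Let $h(s)=\max_jM^j(s)$, and let $j(s)$ be the least maximizing index. Put
\[
A^j(s)=\int_0^sM^j(u)\,du,\qquad v=\E\max_jA^j(1).
\]
Then $\Delta:=\Delta(M,\theta)=\int_0^1\E h(s)\,ds-v$. As $j(s)$ is $\mathcal A(s)$-measurable, the martingale property gives
\begin{equation}\label{leader}
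v\ge\E A^{j(s)}(1)=\E A^{j(s)}(s)+(1-s)\,\E h(s).
\end{equation}
Let $b=1-1/\ee$, and set
\[
I=\int_0^b\E h(s)\,ds,\qquad U=\int_0^b\E A^{j(s)}(s)\,ds .
\]
The measure $ds/(1-s)$ has mass one on each of $[0,b]$ and $[b,1-\ee^{-2}]$. Integrating (\ref{leader}) against it gives $v\ge U+I$ and $v\ge\int_b^{1-\ee^{-2}}\E h(s)\,ds$. As $h\le1$, it follows that
\begin{equation}\label{twobounds}
\Delta\le\frac1\ee-U\qquad\text{and}\qquad\Delta\le I+\ee^{-2}.
\end{equation}
If $I<1/5$, then $\Delta<0.34$ and we are done. So assume that $I\ge1/5$. Then
\begin{equation}\label{height}
\int_0^b\mathbb P\big(h(s)\ge\tfrac1{10}\big)\,ds\ge\frac15-\frac b{10}>\frac18 .
\end{equation}

It remains to bound $U$ from below. Let $\delta=1/(100\sqrt m)$. For $0\le s\le b$, let $q^j(s)$ be the length of the random set
\[
\big\{u\in[s,b]:\ j(u)=j,\ h(u)\ge\tfrac1{10},\ A^j(u)\le\delta\big\}.
\]
On this set the non-decreasing function $A^j$ is at most $\delta$ and has slope at least $1/10$. Hence $q^j(s)\le10\delta$. Moreover, $q^j(s)=0$ unless $M^j(u)\ge1/10$ for some $u\ge s$. By Doob's maximal inequality, this event has conditional probability at most $10M^j(s)$ given $\mathcal A(s)$. Therefore
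\[
\bar q^j(s):=\E[q^j(s)\mid\mathcal A(s)]\le100\,\delta M^j(s)=M^j(s)/\sqrt m .
\]
The function $Q(s)=\E\sum_jq^j(s)$ is $1$-Lipschitz, and $Q(b)=0$. Fubini's theorem and the Cauchy--Schwarz inequality give
\begin{align*}
U&=\E\int_0^b\!\!\int_s^bM^{j(u)}(s)\,du\,ds\ \ge\ \int_0^b\E\sum_jM^j(s)\,\bar q^j(s)\,ds\\
&\ge\sqrt m\int_0^b\E\sum_j\bar q^j(s)^2\,ds\ \ge\ \frac1{\sqrt m}\int_0^bQ(s)^2\,ds\ \ge\ \frac{Q(0)^3}{3\sqrt m}.
\end{align*}
By (\ref{height}) and Markov's inequality, $Q(0)\ge1/8-U/\delta$. Thus either $U\ge\delta/32$, or $Q(0)\ge3/32$ and $U\ge9/(32768\sqrt m)$. In both cases $U\ge1/(4000\sqrt m)$, and (\ref{twobounds}) completes the proof.
\end{proof}

\begin{theorem}\label{economy}
The constants $R_m=R(C_m,D_m)$ do not decrease with $m$, and
\[
R_2=\frac1{4\ee},\qquad \frac1{4000\sqrt m}\le\frac1\ee-R_m\le\frac3{\sqrt m}\quad(m\ge2).
\]
For every $m\ge2$ and $\varepsilon>0$, there is an admissible pair $(F,K)$ for $(C_m,D_m)$ with the following properties. The operator is $F=-\nabla u$ for the linear utility $u(t,w)=\sum_jw^j$. At every price $p\in D_m$, the agent has a unique optimal plan $x_p\in K(p)$, and
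\[
\int_0^1\Big(\max_jx_p^j(t)-\sum_jp^j(t)\,x_p^j(t)\Big)dt\ge R_m-\varepsilon .
\]
\end{theorem}

\begin{proof}
By Theorem \ref{main}, $R_m=J(C_m,D_m)$. Adding a zero coordinate shows that this does not decrease with $m$, and Lemma \ref{many} gives the two-sided estimate.

For $m=2$, we have $\max\{x^1,x^2\}=\frac12(x^1+x^2)+\frac12|x^1-x^2|$. So $\Delta(M,\theta)$ is half the left side of (\ref{ineq}) for $\zeta_i=M_i^1-M_i^2$. Every finite martingale in $[-1,1]$ arises in this way, from $M_i=\frac12(1+\zeta_i,1-\zeta_i)$. Lemma \ref{two} gives $R_2=1/(4\ee)$.

The last assertion is Theorem \ref{main} with $\ell=-\omega$.
\end{proof}

\begin{remark}
\begin{itemize}
\item[(a)] Every admissible problem becomes solvable when prices are restricted to a non-empty convex norm compact subset of $D_m$. This follows from the fixed point argument in Theorem \ref{static}. In the examples of Theorem \ref{economy}, the resulting solutions have gap at least $R_m-\varepsilon$ on $D_m$, however large that subset is. So relaxing the modulus of continuity in \cite{SV} does not produce approximate solutions on $D_m$ for these problems.
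\item[(b)] The sets $K(p)$ in the examples are subsets of the budget sets, not the budget sets themselves. The examples limit the existence theorem for (\ref{qvi}). They do not assert that dynamic competitive equilibria fail to exist. Throughout, the consumer's inequality is kept exact, and no lower bound is claimed when both inequalities are relaxed.
\end{itemize}
\end{remark}

\end{document}
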